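\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}_p}

\title{The high frequency limit of a sampled CARMA process\\ by finite differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal finite-variance CARMA($p,q$) process, observed on a grid of spacing $\Delta$, satisfies an ARMA equation. Brockwell, Ferrazzano and Kl\"uppelberg found the leading term, as $\Delta\downarrow0$, of the spectral density of its moving average part. We give an elementary proof of their theorem. The autocovariance of the process is split into a part which the autoregressive filter removes and an integral over a short interval, which is asymptotically a beta integral. Neither contour integrals nor sums over aliased frequencies are needed. The argument also gives an error bound uniform in frequency, the limiting autocovariances, and the order of the moving average for small $\Delta$.
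\end{abstract}

\section{Introduction}

Let $L$ be a two-sided L\'evy process with $EL_1=0$ and $EL_1^2=\sigma^2\in(0,\infty)$. Fix integers $0\le q<p$, put $d:=p-q$, and let
$$a(z)=z^p+a_1z^{p-1}+\cdots+a_p=\prod_{j=1}^p(z-\lambda_j),\qquad b(z)=b_0+b_1z+\cdots+b_qz^q$$
be real polynomials with $b_q=1$ and $\operatorname{Re}\lambda_j<0$ for every $j$. The $\lambda_j$ need not be distinct. These assumptions apply to all the results below.

Let $A$ be the $p\times p$ companion matrix with last row $(-a_p,\ldots,-a_1)$, ones on the superdiagonal and zeroes elsewhere. Its eigenvalues are $\lambda_1,\ldots,\lambda_p$. With $\bb=(b_0,\ldots,b_q,0,\ldots,0)^\top$ and $\ee=(0,\ldots,0,1)^\top$ in $\R^p$, the causal CARMA($p,q$) process is
\begin{equation}\label{Y}
Y_t=\int_{-\infty}^tG(t-u)\,dL_u,\qquad\text{where}\quad G(t):=\bb^\top e^{At}\ee,\quad t\in\R .
\end{equation}
This is the stationary solution of the formal equation $a(D)Y_t=b(D)DL_t$ (see \citealp{BL}). Only positive arguments of $G$ matter in \eqref{Y}, but we shall also use negative ones.

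For $\Delta>0$ write $Y_n^\Delta:=Y_{n\Delta}$, let $B$ be the backward shift in the index $n$, and define the real polynomial
\begin{equation}\label{phi}
\phi(z):=\prod_{j=1}^p(1-e^{\lambda_j\Delta}z)=\sum_{j=0}^p\phi_jz^j .
\end{equation}
We denote the autocovariance function and spectral density of $(\phi(B)Y^\Delta_n)_{n\in\Z}$ by $\gamma_{MA}$ and $f_{MA}$. The main result of \citet{BFK12}, their Theorem~3.1, gives the leading term of $f_{MA}$ as $\Delta\downarrow0$. Our aim is a simpler proof of it. (Results are cited by their numbers in the arXiv versions.)

The original proof passes from the Fourier transform of the kernel to a contour integral for the spectral density of $Y^\Delta$. This is expanded in powers of $\Delta$ and the coefficients are evaluated as residues at infinity. The asymptotics of $\gamma_{MA}$ are obtained by a separate and longer calculation. The residue method was carried to higher order by \citet[Theorem~2.1]{BFK13} and to vector processes by \citet{Kevei}, who also showed that the leading coefficient does not vanish for $0<|\omega|<\pi$, using Frobenius' theorem on the zeroes of the Eulerian polynomials. A second route is through aliasing; see \citet[Theorem~6.2]{BFK13} and, for earlier limit results in control theory, \citet{AHS} and \citet{Wahlberg}. It makes the positivity of the limit evident and extends to non-rational spectra. To reach the theorem it needs the spectral density of $Y$, the folding formula, a passage to the limit in the folded series, and a partial fraction expansion to sum the limiting series.

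The proof given here uses neither the spectral density of $Y$ nor that of $Y^\Delta$. The limit is taken in a finite sum, and the tools are the Cayley--Hamilton theorem, a beta integral and elementary power series. The underlying ideas have precedents. That $\phi(B)$ annihilates sampled solutions of $a(D)y=0$ is basic to the theory of exponential B-splines, which \citet{KMU} and \citet{UTAK} use to describe sampled CARMA processes at a fixed spacing. Our identity \eqref{exact} can be viewed as a one-sided representation of such a spline, and its limit \eqref{kappa} is a truncated power formula of the kind used by \citet{Schoenberg}. That the first non-smooth term of a covariance function governs local behaviour is familiar in spatial statistics \citep{Stein}. The series $\sum_n n^kz^n$ goes back to Euler, and its role in sampled systems is discussed by \citet{AHS} and \citet{WMNP}. Our contribution is the short proof obtained by combining these ideas through the splitting \eqref{split}.

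Section~\ref{s2} introduces this splitting. In Section~\ref{s3} we prove the theorem and then read off its time-domain counterpart.

\section{The autocovariance function of $Y$}\label{s2}

Write $t_+:=\max(t,0)$. By \eqref{Y} and the orthogonality of the increments of $L$,
$$\gamma_Y(t):=E[Y_tY_0]=\sigma^2\int_{t_+}^\infty G(u)G(u-t)\,du,\qquad t\in\R.$$
The integral converges because $G$ decays exponentially at $+\infty$. Moving the lower limit to $0$ gives $\gamma_Y=\sigma^2(r+w)$, where
\begin{equation}\label{split}
r(t):=\int_0^\infty G(u)G(u-t)\,du,\qquad w(t):=-\int_0^{t_+}G(u)G(u-t)\,du .
\end{equation}

\begin{lem}\label{lem}
{\rm(a)} $\phi(B^{-1})\,r(n\Delta)=0$ for all $n\in\Z$.

\noindent{\rm(b)} $w(t)=0$ for $t\le0$, and $w(t)=(-1)^d\,t^{2d-1}/(2d-1)!+O(t^{2d})$ as $t\downarrow0$.
\end{lem}

\begin{proof}
(a) We have $r(n\Delta)=\bb^\top e^{-n\Delta A}\mathbf v$ with $\mathbf v=\int_0^\infty G(u)e^{Au}\ee\,du$, so applying $\phi(B^{-1})$ inserts the factor $\phi(e^{-\Delta A})$. This matrix is zero by the Cayley--Hamilton theorem, since $\phi$ is a constant multiple of $\prod_j(z-e^{-\lambda_j\Delta})$, the characteristic polynomial of $e^{-\Delta A}$.

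(b) The first assertion is clear. For $0\le k<p$, the first non-zero entry of $A^k\ee$ is a $1$ in position $p-k$. The last non-zero entry of $\bb$ is a $1$ in position $q+1$. Thus $\bb^\top A^k\ee$ equals $0$ for $k<d-1$ and $1$ for $k=d-1$, so that $G(t)=t^{d-1}/(d-1)!+O(|t|^d)$ as $t\to0$. Substituting $u=ts$ in \eqref{split} gives
$$w(t)=\frac{(-1)^d\,t^{2d-1}}{((d-1)!)^2}\int_0^1s^{d-1}(1-s)^{d-1}ds+O(t^{2d}),\qquad t\downarrow0,$$
and the integral equals $((d-1)!)^2/(2d-1)!$.
\end{proof}

\section{The moving average $(\phi(B)Y_n^\Delta)_{n\in\Z}$}\label{s3}

By bilinearity, $\gamma_{MA}(n)=\phi(B)\phi(B^{-1})\gamma_Y(n\Delta)$. Lemma~\ref{lem}(a) removes the contribution of $r$, leaving
\begin{equation}\label{exact}
\gamma_{MA}(n)=\sigma^2\phi(B)\phi(B^{-1})\,w(n\Delta)=\sigma^2\sum_{j,k=0}^p\phi_j\phi_k\,w\big((n-j+k)\Delta\big),\qquad n\in\Z.
\end{equation}
Every term vanishes if $n\le-p$. Since $\gamma_{MA}$ is even, it follows that $\gamma_{MA}(n)=0$ for $|n|\ge p$. This recovers the known fact that the filtered sequence is a moving average of order less than $p$, and shows that
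\begin{equation}\label{f}
f_{MA}(\omega)=\frac1{2\pi}\sum_{|n|<p}\gamma_{MA}(n)e^{-in\omega},\qquad-\pi\le\omega\le\pi .
\end{equation}

To state the theorem, define $C_k(y)$ for $y\ne1$ by the expansion at $x=0$
\begin{equation}\label{C}
\frac{\sinh x}{\cosh x-y}=\sum_{k=0}^\infty C_k(y)\,x^{2k+1}.
\end{equation}
Each $C_k$ is a rational function of $y$ with no pole other than $y=1$. The coefficients used by \citet{BFK12} are $c_k(\omega):=C_k(\cos\omega)$.

\begin{thm}\label{main}
The function
$$K(\omega):=(-1)^{d-1}c_{d-1}(\omega)\,2^{p-1}(1-\cos\omega)^p,\qquad 0<|\omega|\le\pi,$$
extends continuously to $\omega=0$, and as $\Delta\downarrow0$,
\begin{equation}\label{unif}
f_{MA}(\omega)=\frac{\sigma^2}{2\pi}\Delta^{2d-1}\big(K(\omega)+O(\Delta)\big)\qquad\text{uniformly on }[-\pi,\pi].
\end{equation}
If $q\ge1$ then $K(0)=0$. In all other cases $K(\omega)>0$, and hence
\begin{equation}\label{sim}
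f_{MA}(\omega)\sim\frac{\sigma^2}{2\pi}\Delta^{2d-1}K(\omega),
\end{equation}
in the sense that the ratio of the two sides tends to $1$.
\end{thm}

\begin{proof}
The coefficients of $\phi(z)$ differ by $O(\Delta)$ from those of $(1-z)^p$, and $(1-z)(1-z^{-1})=2-z-z^{-1}$. Inserting Lemma~\ref{lem}(b) in the finite sum \eqref{exact}, we obtain for each $n\in\Z$
\begin{equation}\label{kappa}
\gamma_{MA}(n)=\sigma^2\Delta^{2d-1}\big(\kappa(n)+O(\Delta)\big),\qquad
\kappa(n):=(-1)^d(2-B-B^{-1})^p\frac{n_+^{2d-1}}{(2d-1)!}.
\end{equation}
In particular $\kappa$, like $\gamma_{MA}$, is even and vanishes for $|n|\ge p$.

We now compute the generating function of $\kappa$. Let $0<z<1$ and $y=(z+z^{-1})/2$. For small $x>0$,
$$\sum_{n\ge1}z^n\sinh(nx)=\frac12\Big(\frac1{1-ze^x}-\frac1{1-ze^{-x}}\Big)=-\frac12\,\frac{\sinh x}{\cosh x-y}.$$
Expanding each $\sinh(nx)$ gives a double series of positive terms, so we may compare coefficients of $x^{2d-1}$ to get $\sum_{n\ge1}z^nn^{2d-1}/(2d-1)!=-C_{d-1}(y)/2$. The operator $2-B-B^{-1}$ multiplies a generating function by $2(1-y)$. Therefore
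$$\sum_{|n|<p}\kappa(n)z^n=(-1)^{d-1}C_{d-1}(y)\,2^{p-1}(1-y)^p.$$
Both sides are rational in $z$, so they also agree at $z=e^{-i\omega}\ne1$, where the right-hand side is $K(\omega)$. Thus $K$ is a trigonometric polynomial, and \eqref{unif} follows from \eqref{f} and \eqref{kappa}.

It remains to determine the sign of $K$. Put $y=\cos\omega\neq1$ and $x=it$ in \eqref{C}, and let $\tau=\tan(t/2)$. For small $t$,
$$\sum_{k\ge0}(-1)^kc_k(\omega)t^{2k+1}=\frac{\sin t}{\cos t-y}=\frac{2\tau}{(1-y)-(1+y)\tau^2}=2\sum_{j\ge0}\frac{(1+y)^j}{(1-y)^{j+1}}\,\tau^{2j+1}.$$
Let $T_j$ be the coefficient of $t^{2d-1}$ in $\tau^{2j+1}$, which is zero for $j\ge d$. Then
\begin{equation}\label{pos}
K(\omega)=2^p(1-y)^q\sum_{j=0}^{d-1}T_j\,(1+y)^j(1-y)^{d-1-j},
\end{equation}
and by continuity this holds at $\omega=0$ too. The odd Taylor coefficients of the tangent are positive, because $\tan'=1+\tan^2$. Hence $T_0,\ldots,T_{d-1}>0$, and the sum in \eqref{pos} is positive for all $y\in[-1,1]$.
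\end{proof}

\begin{rem}
Relation \eqref{sim} is Theorem~3.1 of \citet{BFK12}. It is stated there for all $\omega\in[-\pi,\pi]$, but when $\omega=0$ and $q\ge1$ its right-hand side is zero and no ratio can be formed. At that point it has to be read as $\Delta^{1-2d}f_{MA}(0)\to0$, which is contained in \eqref{unif}.
\end{rem}

The three cases listed in their Corollary~3.2 follow from \eqref{pos}.

\begin{cor}
For $d=1,2,3$ respectively, $K(\omega)$ equals $2^q(1-\cos\omega)^q$ multiplied by
$$1,\qquad\frac{2+\cos\omega}{3},\qquad\frac{33+26\cos\omega+\cos(2\omega)}{60}.$$
\end{cor}

\begin{proof}
Since $\tau=t/2+t^3/24+t^5/240+\cdots$, the vector $(T_0,\ldots,T_{d-1})$ in \eqref{pos} is $(\frac12)$, $(\frac1{24},\frac18)$ and $(\frac1{240},\frac1{32},\frac1{32})$ in the three cases.
\end{proof}

The time-domain counterpart of Theorem~\ref{main} was obtained in the course of its proof. We record it in explicit form.

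\begin{thm}\label{time}
For $n=0,\ldots,p-1$ we have $\gamma_{MA}(n)=\sigma^2\Delta^{2d-1}(\kappa(n)+O(\Delta))$ as $\Delta\downarrow0$, with
\begin{equation}\label{single}
\kappa(n)=\frac{(-1)^d}{(2d-1)!}\sum_{j=n+1}^p(-1)^j\binom{2p}{p+j}(j-n)^{2d-1}.
\end{equation}
\end{thm}

\begin{proof}
Substitute $(2-B-B^{-1})^p=\sum_{|j|\le p}(-1)^j\binom{2p}{p+j}B^{-j}$ in \eqref{kappa}, evaluate at $-n$, and use $\kappa(n)=\kappa(-n)$.
\end{proof}

\begin{rem}
(i) Theorem~3.7 of \citet{BFK12} expresses the same constant as a triple sum of integrals. The agreement can be checked directly. Let $P_+$ and $P_-$ be the polynomial $u^{d-1}/(d-1)!$ multiplied by the indicators of $u>0$ and $u\le0$ respectively, and let $B$ act on functions as the unit shift. Since $(1-B)^p$ annihilates $P_++P_-$,
$$M:=(1-B)^pP_+=-(1-B)^pP_- ,$$
and so $M$ vanishes outside $[0,p]$. Their triple sum, with its factor $((d-1)!)^{-2}$, is $\int_0^{p-n}M(u)M(u+n)\,du$ written out on unit intervals. Using one expression for $M$ in each factor, this equals
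$$\int_\R M(u)M(u-n)\,du=-(2-B-B^{-1})^p\int_\R P_+(u)P_-(u-n)\,du=\kappa(n),$$
where $B$ now acts on $n$ and the last step is the beta integral of Lemma~\ref{lem}(b).

(ii) The constant can vanish: for $p=4$ and $q=2$, formula \eqref{single} gives $\kappa(2)=(-8+8)/6=0$. For this reason Theorem~\ref{time} is stated with an additive error.
\end{rem}

At the last lag the constant is never zero, which gives the conclusion of their Corollary~3.9.

\begin{cor}
As $\Delta\downarrow0$,
$$\gamma_{MA}(p-1)\sim(-1)^q\frac{\sigma^2\Delta^{2d-1}}{(2d-1)!}.$$
Hence the moving average has order exactly $p-1$ once $\Delta$ is small enough.
\end{cor}

\begin{proof}
For $n=p-1$ the sum in \eqref{single} has the single term $(-1)^p$, and $(-1)^{d+p}=(-1)^q$.
\end{proof}

\section{Conclusions}

For a causal CARMA process, the autoregressive filter removes all of the autocovariance except the integral $w$, and what remains involves the function $G$ only within a distance $O(\Delta)$ of the origin. The first non-zero Taylor coefficient of $G$ therefore determines the high frequency limit. The single identity \eqref{exact} yields the moving average property, the asymptotic spectral density with a uniform error bound, the asymptotic autocovariances and the exact order for small $\Delta$. Repeated autoregressive zeroes require no separate treatment.

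\end{document}
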